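# Memoryless Neural Operator for Sampled Output Feedback Control of Reaction Diffusion PDEs: Continuous Laws Can Fail, Discontinuous Laws Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural output feedback controllers for reaction diffusion PDEs use a recurrent state to store the measurement history. This paper asks whether that memory is necessary. The plant is $u_t=u_{xx}+\lambda(x)u$ on an interval, with a held Dirichlet input at one end and a sampled flux measurement at the other. Two results are proved for every positive sampling period. First, if the number of unstable modes is odd and at least three, no continuous function of the current sample achieves practical stability with a fixed transient bound and an arbitrarily small residual. Second, for every known continuous $\lambda$ and every decay rate, a discontinuous, piecewise affine, time-invariant function of the current sample achieves global exponential input-to-state stability. Consequently, a feedforward DeepONet with quantized inputs gives semiglobal practical stability on any compact set of coefficients. The constants are not explicit, and in general they cannot stay bounded as the sampling period tends to zero.

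**Index Terms:** Reaction diffusion PDE, Static output feedback, Sampled-data control, Neural operator, DeepONet.

## I. Introduction

Output feedback designs for reaction diffusion PDEs usually rely on an observer, obtained by backstepping [2] or modal decomposition [3]. Neural operators were first used in backstepping to replace kernel computations [4], [5]. Zhang, Qi and Jiang [1] instead learn the whole output feedback law, with a DeepONet [6] for the coefficient and an LSTM for the measurement history. They support this architecture with an ablation: a network trained on the instantaneous map $(\lambda,p(t))\mapsto U(t)$ did not reliably stabilize the plant. That experiment concerns the imitation of one controller. It leaves open whether any instantaneous map can succeed.

For finite-dimensional plants, an observer can often be replaced by a clock. Brockett [7] asked when time-varying memoryless gains stabilize, and Aeyels and Willems [8] assigned poles with periodic gains. The closest result is that of Artstein and Weiss [9]. They nullify controllable and observable single-input single-output systems by sampled time-varying gains, at almost every sampling rate. Other designs use an automaton [10] or delayed outputs [11], [12]. All these controllers know more than the current output. Memory is known to be dispensable for switched linear systems when the full state is measured [13]. Here the state is infinite-dimensional, and the controller sees one number and has no clock.

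We find that the answer depends on continuity. The contributions are the following.

- **Continuous laws can fail (Theorem 1).** Suppose that the third Dirichlet eigenvalue is nonnegative, and that either zero is an eigenvalue or the number of positive eigenvalues is odd. Then, at any sampling period, continuous memoryless laws cannot attain a practical stability estimate of the form in [1] with arbitrarily small residual.
- **Discontinuous laws suffice (Theorem 2).** For every known continuous coefficient, positive sampling period and decay rate, one piecewise affine scalar function stabilizes the plant globally. It tolerates measurement errors, input errors and small coefficient errors.
- **Quantization can replace the LSTM (Theorem 3).** On a compact coefficient set, a feedforward DeepONet with rounded inputs steers states of size $R$ to a residual $O(\varepsilon)$. Its trunk has $O(\log(2R/\varepsilon))$ neurons.

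The positive results are existence theorems and make no claim about training. Section VI shows that in general they need both the coefficient input and a sampling period bounded away from zero.

The obstruction combines a degree argument, as in [14], with a count of sign changes, as in the theory of delayed negative feedback [15]. That sampled discontinuous feedback can bypass such obstructions is known for state feedback [16]. Our construction stores a clock in the plant, which is a form of signaling [17]. Its main difficulty is that an arbitrary initial state can imitate valid clock readings. We exclude persistent false readings by a dimension count, in the spirit of [18], followed by a combinatorial argument.

Section II describes the sampled plant and Section III proves the obstruction. Section IV constructs the feedback, whose stability is proved in Section V. Section VI treats the DeepONet realization and Section VII concludes.

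### Notation

The norm of $L^2=L^2(0,1)$, the norm of $X=L^2\times\mathbb R$ and operator norms are all written $\|\cdot\|$. The letter $c$ denotes positive constants that may change between occurrences. A function $\beta(r,t)$ is of class $\mathcal{KL}$ if it is continuous, increases from zero in $r$, and decreases to zero in $t$.

## II. Sampled-Data Control of a Linear Reaction Diffusion PDE

Let $\lambda\in C([0,1])$, $h>0$ and $t_j=jh$. Consider

$$u_t=u_{xx}+\lambda(x)u,\qquad u(0,t)=0,\qquad u(1,t)=U_j\quad (t_j\le t<t_{j+1}), \tag{1}$$

with measurements $p_j=u_x(0,t_j)$. A *memoryless law* is a function $f:\mathbb R\to\mathbb R$, applied as

$$U_j=f(p_j+e_j)+d_j, \tag{2}$$

where $e_j$ and $d_j$ are errors. Since $L^2$ data have no flux, the first reading $p_0$ is an arbitrary number. The state is $z_j=(u(\cdot,t_j),p_j)\in X$.

Let $s_1>s_2>\cdots$ be the Dirichlet eigenvalues of $\partial_x^2+\lambda$, with eigenfunctions $\phi_n$ normalized by $\phi_n'(1)=-1$. Put $\mu_n=e^{s_nh}$, and let $m_\lambda$ be the number of positive eigenvalues. The semigroup $S(t)$ satisfies the standard smoothing bound

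$$|(S(t)v)'(0)|\le c\,t^{-3/4}\|v\|,\qquad 0<t\le h. \tag{3}$$

Let $u^{\rm st}$ be the profile at time $h$ produced from rest by $U_0=1$. Then

$$z_{j+1}=Az_j+BU_j,\qquad p_j=Cz_j, \tag{4}$$

where

$$A(v,p)=\big(S(h)v,(S(h)v)'(0)\big),\qquad B=(u^{\rm st},u^{\rm st}_x(0)),\qquad C(v,p)=p.$$

Write $G(\zeta)=C(\zeta-A)^{-1}B$.

Let $\vartheta''+\lambda\vartheta=0$ with $\vartheta(0)=0$ and $\vartheta'(0)=1$. The steady state $z_*=(\vartheta,1)$ satisfies

$$(I-A)z_*=\vartheta(1)B. \tag{5}$$

We have $\vartheta(1)=0$ exactly when zero is an eigenvalue. Otherwise $\vartheta(1)$ has sign $(-1)^{m_\lambda}$, by Sturm's oscillation theorem.

**Lemma 1 (Structure of the sampled plant).** The operator $A$ is compact and $CB>0$. The nonzero spectrum of $A$ consists of the simple eigenvalues $\mu_n$, each controllable and observable. There are real entire functions $a(q)=\sum_{t\ge0} a_tq^t$ and $b(q)=\sum_{t\ge0} b_tq^t$ with

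$$a_0=1,\quad b_0=0,\quad b_1=CB,\quad |a_t|+|b_t|\le ce^{-t^2/c},$$

$$b(1)\ne0,\qquad a(1/\mu_n)=0\ne b(1/\mu_n),$$

such that every solution of (4) on $\mathbb Z$ that grows at most exponentially as $j\to-\infty$ satisfies

$$\sum_{t\ge0}a_tp_{j-t}=\sum_{t\ge0}b_tU_{j-t}. \tag{6}$$

*Proof.* Hopf's lemma gives $CB>0$. Write $A=J\Pi$ with $\Pi(v,p)=v$. Then $J$ is compact and $\Pi J=S(h)$, which identifies the nonzero spectrum. The right and left eigenvectors are $(\phi_n,\phi_n'(0))$ and $(\phi_n,0)$. Since $\phi_n'(0)\ne0$ and $\langle u^{\rm st},\phi_n\rangle=\int_0^he^{s_nt}dt\ne0$, each $\mu_n$ is observable and controllable. It is therefore a simple pole of $G$.

Set
$$a(q)=\prod_n(1-\mu_nq),\qquad Q(q)=a(q)(I-qA)^{-1},\qquad b(q)=qCQ(q)B=a(q)G(1/q).$$
We have $(I-qA)^{-1}=I+qJ(I-qS(h))^{-1}\Pi$, and $S(h)$ is self-adjoint. Hence $Q$ is entire and
$$|a(q)|+\|Q(q)\|\le c(1+|q|)\prod_n(1+\mu_n|q|)\le \exp\big(c\log^2(2+|q|)\big).$$
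Cauchy's estimate bounds the Taylor coefficients of $a$, $b$ and $Q$ by $ce^{-t^2/c}$. The poles of $G$ give $b(1/\mu_n)\ne0$. If no $\mu_n$ equals $1$, then $b(1)=a(1)/\vartheta(1)\neq0$ by (5). Finally, convolving (4) with the coefficients of $Q$ and applying $C$ gives (6). ∎

## III. Obstruction to Continuous Memoryless Feedback

In this section $e_j=d_j=0$.

### A. Inputs whose sign is set by the measurement

Let $\psi_k$, $k=1,2,3$, be the divided difference of $\phi_1,\dots,\phi_k$ at the nodes $s_1,\dots,s_k$. Thus $\psi_1=\phi_1$ and $\psi_2=(\phi_1-\phi_2)/(s_1-s_2)$. These functions vanish at both ends. With $\psi_0=0$,

$$\psi_k''+\lambda\psi_k=s_k\psi_k+\psi_{k-1},\qquad \psi_1'(1)=-1,\quad \psi_2'(1)=\psi_3'(1)=0. \tag{7}$$

**Lemma 2 (Ordered weights).** On $(0,1)$ the functions $\psi_k$ are positive, and $r_1=\psi_2/\psi_1$ and $r_2=\psi_3/\psi_2$ are decreasing.

*Proof.* We use Sturm's theorem that a nontrivial combination of $\phi_1,\dots,\phi_k$ has at most $k-1$ zeros in $(0,1)$ [19]. In particular $\psi_1>0$. By (7), $\psi_k\sim(1-x)^{2k-1}/(2k-1)!$ as $x\to1$. Both ratios thus tend to $0^+$ there, and it suffices to show that they are injective. For $r_1$ this is Sturm's theorem with $k=2$, and $\psi_2>0$ follows.

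Suppose $r_2(x_1)=r_2(x_2)=\kappa$ with $x_1<x_2$. Then $g=(\psi_3-\kappa\psi_2)/\psi_1$ vanishes exactly at $x_1,x_2$ and tends to zero at $1$. Change its sign if necessary so that $g>0$ on $(x_2,1)$. If $g$ is positive somewhere in $(0,x_2)$, it takes a small positive value three times. Otherwise it takes a small negative value three times. Both cases contradict Sturm's theorem with $k=3$. ∎

Given $\sigma_\pm\in\{-1,1\}$, a solution obeys the *sign rule* $(\sigma_+,\sigma_-)$ if

$$\sigma_+U_j\ge0\ \text{ when }p_j>0,\qquad \sigma_-U_j\ge0\ \text{ when }p_j<0,\qquad U_j=0\ \text{ when }p_j=0.$$

The input amplitudes are unrestricted.

**Lemma 3 (No sign rule stabilizes).** Assume $s_3\ge0$ and fix a sign rule and $\kappa>0$. For one of the two states $z_0=\pm\kappa(\phi_1,\phi_1'(0))$, every solution obeying the rule has $\inf_t\|u(\cdot,t)\|>0$.

*Proof.* If $\sigma_+=1$, take the plus sign. Induction and the maximum principle give $p_j>0$ and $u\ge\kappa e^{s_1t}\phi_1$. The case $\sigma_-=-1$ is symmetric. In the remaining case $U_jp_j\le0$, and we take the plus sign.

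*Step 1: the profile has at most one sign change.* Let $\mathcal C\subset L^2$ be the closed set of functions that are nonnegative on $(0,\xi)$ and nonpositive on $(\xi,1)$ for some $\xi\in[0,1]$. It is invariant under nonpositive boundary inputs, by the classical argument of [20], which we recall.

By approximation, assume that the data are continuous and compatible. Suppose $u(x_1,t)<0<u(x_2,t)$ with $x_1<x_2$. The maximum principle joins $(x_2,t)$, within $\{u>0\}$, to the initial segment left of $\xi$. It joins $(x_1,t)$, within $\{u<0\}$, to the initial segment right of $\xi$ or to the side $x=1$. Both paths lie in the rectangle below time $t$, so they would cross, which is impossible.

We claim that at every time either $(u,U)$ or $(-u,-U)$ lies in $\mathcal C\times(-\infty,0]$. This holds initially, because $\pm\phi_1\in\mathcal C$. Suppose $u(\cdot,t_j)\in\mathcal C$ with $j\ge1$. If $p_j\ge0$, then $U_j\le0$. If $p_j<0$, the profile is negative near $x=0$ and hence nonpositive everywhere. Then $-u\in\mathcal C$ and $-U_j\le0$. Symmetry and induction prove the claim.

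*Step 2: a nondecreasing quantity.* By (7), the moments $w_k=\langle u,\psi_k\rangle$ satisfy
$$\dot w_1=s_1w_1+U,\qquad \dot w_2=s_2w_2+w_1,\qquad \dot w_3=s_3w_3+w_2.$$
Define the locally Lipschitz function
$$E=w_2^2+2\max\{-w_1w_3,0\}.$$
Since $E$ is even in $u$, we may assume $u\in\mathcal C$ and $U\le0$ at the time considered. If $\xi\in\{0,1\}$, all moments have the same sign. Otherwise Lemma 2 gives $w_{k+1}\ge r_k(\xi)w_k$ with $r_k(\xi)>0$. Thus $w_1w_3\ge0$ implies $w_1w_2\ge0$, while $w_1w_3<0$ implies $w_3>0$. For almost every time, these two cases give respectively
$$\dot E=2s_2w_2^2+2w_1w_2\ge0,$$
$$\dot E=2s_2w_2^2+2(s_1+s_3)|w_1w_3|-2Uw_3\ge0.$$
Therefore $c\|u(\cdot,t)\|^2\ge E(t)\ge E(0)>0$. ∎

### B. Continuity forces a sign rule

We use the mod $p$ theorem for the Leray–Schauder degree [21] in the following form. Let $\mathcal F:X\to X$ be completely continuous, $O$ bounded and open, and $\ell$ prime. Suppose that $\mathcal F^\ell$ has no fixed point on $\partial O$, and that $\mathcal F$ maps the fixed points of $\mathcal F^\ell$ in $O$ into $O$. Then
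$$\deg(I-\mathcal F^\ell,O,0)\equiv\deg(I-\mathcal F,O,0)\pmod \ell.$$

**Theorem 1 (Failure of continuous memoryless laws).** Assume $s_3\ge0$, and that either zero is an eigenvalue or $m_\lambda$ is odd. For all $h,R>0$ and $\beta\in\mathcal{KL}$ there is $\varepsilon>0$ such that no continuous $f$ achieves

$$\|u(\cdot,t)\|\le\beta(\|z_0\|,t)+\varepsilon\qquad\text{for all }t\ge0,\ \|z_0\|\le R. \tag{8}$$

*Proof.* Suppose that for each $\varepsilon>0$ some continuous $f_\varepsilon$ achieves (8). The identity $U_ju^{\rm st}=u(\cdot,t_{j+1})-S(h)u(\cdot,t_j)$ and (4) give

$$|U_j|+\|z_{j+1}\|\le c\big(\beta(\|z_0\|,t_j)+\varepsilon\big). \tag{9}$$

Let $\mathcal F(z)=Az+Bf_\varepsilon(Cz)$, $O=\{\|z\|<R\}$ and $p_*=R/\|z_*\|$. By (9), fixed points of $\mathcal F$ in $\overline O$ have norm at most $c\varepsilon$. Hence (5) gives

$$f_\varepsilon(p)\ne\vartheta(1)p\qquad\text{for }c\varepsilon<|p|\le p_*. \tag{10}$$

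We claim that, for small $\varepsilon$, $f_\varepsilon$ has constant sign on each of the two intervals in (10). This is immediate if $\vartheta(1)=0$.

Otherwise $m_\lambda$ is odd, $\vartheta(1)<0$, and
$$z-\mathcal F(z)=(I-A)\big(z-z_*f_\varepsilon(Cz)/\vartheta(1)\big).$$
The factor $I-A$ has degree $(-1)^{m_\lambda}=-1$. By reduction to the line $\mathbb Rz_*$, we get $\deg(I-\mathcal F,O,0)=-D$. Here $D\in\{-1,0,1\}$ is the degree of $p\mapsto p-f_\varepsilon(p)/\vartheta(1)$ on $(-p_*,p_*)$.

For a large prime $\ell$, (9) shows that $\mathcal F^\ell$ and $\mathcal F^{\ell+1}$ map $\overline O$ into $O$. So $\deg(I-\mathcal F^\ell,O,0)=1$, the mod $p$ theorem applies, and $D=-1$. Together with (10), this gives $f_\varepsilon(p)/p<\vartheta(1)<0$ on both intervals. The claim follows.

Choose a sequence $\varepsilon\to0$ along which the two signs are fixed. Take the corresponding initial state from Lemma 3, with $\kappa$ so small that (9) keeps $|p_j|\le p_*/2$ for small $\varepsilon$. Along a subsequence every $U_j$ converges, and by (8) the limiting solution tends to zero.

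Applying (9) to $z_0=(0,p)$ gives $|f_\varepsilon(p)|\le c(\beta(|p|,0)+\varepsilon)$. Hence the limiting input vanishes whenever the limiting measurement does. The limiting solution thus obeys the sign rule, which contradicts Lemma 3. ∎

**Remark 1.** Theorem 1 covers every constant $\lambda\in[n^2\pi^2,(n+1)^2\pi^2]$ with $n\ge3$ odd. It therefore excludes continuous memoryless operators on any coefficient ball of radius at least $9\pi^2$. Pairs $(v,v'(0))$ with $v$ smooth and zero at both ends are dense in $X$, so requiring (8) only for such data changes nothing. The coefficients simulated in [1] have $s_3<0$, and the theorem does not apply to them.

## IV. Memoryless Output Feedback Operator

From now on $\lambda\in C([0,1])$ is arbitrary. We first stabilize the plant using a clock, and then encode the clock in the measurement.

### A. Periodic gains

The next lemma is an infinite-dimensional counterpart of [9].

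**Lemma 4 (Stabilization with a clock).** For every $\gamma_0\in(0,1)$ there are $N\ge1$ and $N$-periodic gains $(k_n)_{n\in\mathbb Z}$ such that

$$\Psi(n,i):=(A+k_{n-1}BC)\cdots(A+k_iBC),\qquad \Psi(i,i):=I,$$

satisfies $\|\Psi(n,i)\|\le c\gamma_0^{n-i}$ for $n\ge i$.

*Proof.* Call a product of factors $A+kBC$ a *word*. It suffices to find a word of some length $N$ with norm at most $\gamma_0^N$. Let $\Lambda=\max\{1,\|A\|\}$, and let $P_r$ be the spectral projection for $\mu_1,\dots,\mu_r$. Then $\|A^t(I-P_r)\|\le c\mu_r^t$. Constants may depend on $r$, but not on the integer $\tau$ used below.

*Step 1: a path with nonzero outputs.* We find $L\ge r$ and inputs $v_1,\dots,v_L$ such that the path $\zeta_1=B$, $\zeta_{t+1}=A\zeta_t+Bv_t$ satisfies
$$P_r\zeta_{L+1}=0,\qquad C\zeta_t\ne0\quad(1\le t\le L).$$

Let $\chi(s)=\prod_{n\le r}(s-\mu_n)$. The function $C(s-A)^{-1}\chi(A)B$ has a pole at $\mu_{r+1}$, so $CA^i\chi(A)B\ne0$ for some $i$. Put $D=i+r$ and $L=D+r+1$. By controllability, the inputs with $P_r\zeta_{L+1}=0$ form a nonempty affine space. It suffices to show that no $C\zeta_t$ vanishes identically on it.

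For $t=1$ we have $CB>0$. For $2\le t\le D+2$, change $v_{t-1}$ and compensate with the last $r$ inputs; this changes $C\zeta_t$. For $t>D+2$, change $v_{t-1-D},\dots,v_{t-1}$ so as to add $A^i\chi(A)B\in\ker P_r$ to $\zeta_t$. This also changes $C\zeta_t$ and preserves the end condition.

*Step 2: contracting one vector.* We show that for all $\tau\ge1$ and $z\in X$ there is a word $W$ of length $2\tau+L+r$ with

$$\|W\|\le c\Lambda^{2\tau},\qquad \|Wz\|\le c(\Lambda\mu_r)^\tau\|z\|. \tag{11}$$

By observability there is $\omega>0$ such that $\|(I-P_r)z'\|<\omega\|P_rz'\|$ implies $|CA^tz'|\ge\|z'\|/c$ for some $t<r$. Take $z'=A^\tau z$. If the first inequality fails, then $\|z'\|\le c\mu_r^\tau\|z\|$, and zero gains give (11).

Otherwise put $z''=A^tz'$. Then $(A+KBC)z''$ is a multiple of $B+O(1/K)$, uniformly in $z$ and $\tau$. Start the path of Step 1 from this perturbed vector, and correct its last $r$ inputs by $O(1/K)$ so that it ends in $\ker P_r$. For a fixed large $K$ its outputs stay bounded away from zero. The ratios of its inputs to its outputs are then bounded gains that realize the path. Finishing with $\tau+r-1-t$ zero gains gives (11).

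*Step 3: contracting all vectors.* Choose $l$ with $\Lambda^2\mu_l<\gamma_0^3$, and then $r$ with $\mu_r\le(\mu_l/\Lambda)^l$. Let $z^1,\dots,z^l$ be a basis of $P_lX$. Choose $W_i$ by Step 2 for the vector $W_{i-1}\cdots W_1z^i$, and set $W=W_l\cdots W_1$. Then $\|W\|\le c\Lambda^{2\tau l}$ and $\|WP_l\|\le c\mu_r^\tau\Lambda^{2\tau l}$. Hence
$$\|WA^{\tau l}\|\le c\Lambda^{2\tau l}\big(\mu_l^{\tau l}+\mu_r^\tau\Lambda^{\tau l}\big)\le c(\Lambda^2\mu_l)^{\tau l}.$$
This word has length $N=3\tau l+l(L+r)$. For large $\tau$ its norm is at most $\gamma_0^N$. ∎

### B. Encoding the clock

Let $\rho\in(\gamma_0,1)$. When the clock shows $n$, we intend to apply $U=k_np+\rho^n$. The added term makes later measurements reveal the clock value.

A *symbol* is either a blank or a pair $s=(n,m)$ with $n\in\mathbb Z$, $m\in\mathbb Z\cup\{-\infty\}$ and $m\le n$. We call $n$ its *label*. If the rule above starts from rest at clock value $m$, then at clock value $n$ the state, output and input are

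$$\xi_s=\sum_{m\le i<n}\Psi(n,i+1)B\rho^i,\qquad y_s=C\xi_s,\qquad v_s=k_ny_s+\rho^n. \tag{12}$$

For the blank all three are zero. Expand
$$y_s=\sum_iY_i(s)\rho^i,\qquad v_s=\sum_iV_i(s)\rho^i,$$
with coefficients independent of $\rho$. For $s=(n,m)$ and a constant $H$, they satisfy

$$\begin{gathered}|Y_i|+|V_i|\le H\gamma_0^{n-i}\ \ (i\le n),\qquad Y_i=V_i=0\ \ (i>n\text{ or }i<m),\\ (Y_n,V_n)=(0,1),\qquad Y_{n-1}=b_1\ \ \text{if }m<n.\end{gathered} \tag{13}$$

The readings that indicate clock value $n$ form the compact set $Z_n=\{y_{(n,m)}:m<n\}$. Periodicity gives $Z_{n+N}=\rho^NZ_n$.

**Lemma 5 (Absence of accidental relations).** For almost every $\rho\in(\gamma_0,1)$ the following hold.

(a) There is $\Delta\in(0,1)$ such that, for all $y\in Z_n$ and $y'\in Z_{n'}$ with $n\ne n'$,
$$|y|\ge2\Delta\rho^n,\qquad |y-y'|\ge2\Delta(\rho^n+\rho^{n'}).$$

(b) Let $(s^t)_{t\ge0}$ be symbols such that, for some integer $c_0$, each nonblank $s^t$ has label at least $-t-c_0$. If
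$$F(\rho):=\sum_{t\ge0}(a_ty_{s^t}-b_tv_{s^t})=0,$$
then $\sum_t\big(a_tY_i(s^t)-b_tV_i(s^t)\big)=0$ for every $i\in\mathbb Z$.

*Proof.* (a) For $m<n$, the function $y_{(n,m)}$ is a Laurent series on $|\rho|>\gamma_0$ with highest term $b_1\rho^{n-1}$. Outside a countable set of $\rho$, the sets $Z_n$ are therefore disjoint and omit zero. Compactness and periodicity show that $|y|$ is comparable to $\rho^n$ on $Z_n$. This gives the separation when $|n-n'|$ is large. Only finitely many other pairs remain, up to periodicity.

(b) There are uncountably many sequences, so we use a covering argument. Fix $c_0$, a compact interval $I\subset(\gamma_0,1)$, and an annulus $\gamma_1\le|\rho|\le\gamma_2$ containing $I$ in its interior, with $\gamma_0<\gamma_1<\gamma_2<1$. By Lemma 1 and (13), the series $F$ converge uniformly and are uniformly bounded there.

For large $L$, the following changes alter $F$ by at most $e^{-L}$ on the annulus: drop the terms with $t>c\sqrt L$, replace symbols with label above $cL$ by blanks, and replace $m$ by $-\infty$ when $n-m>cL$. The family of all $F$ is thus covered by at most
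$$(cL^2)^{c\sqrt L}=e^{o(L)}$$
balls of radius $e^{-L}$ in the supremum norm.

Fix an integer $r\ge1$, and consider the members with $\max_I|F|\ge1/r$. By Montel's theorem they form a normal family with no zero limit. By Hurwitz's theorem, there are then uniform constants $d\ge1$ and $c$ such that each member satisfies $|F(\rho)|\ge c^{-1}\prod_l|\rho-\rho_l|$ on $I$, with at most $d$ factors. Hence $\{\rho\in I:|F(\rho)|\le2e^{-L}\}$ has measure at most $ce^{-L/d}$.

Choose one such member from each ball that contains one. Their sublevel sets cover all zeros in $I$ of all such members, and have total measure at most $ce^{o(L)-L/d}$. This tends to zero as $L\to\infty$.

Taking countable unions over $r$, $c_0$ and $I$, we find that for almost every $\rho$, the equality $F(\rho)=0$ forces $F\equiv0$. The sums in (b) are the Laurent coefficients of $F$. ∎

Fix such a $\rho$, and let $\Gamma=\{(y_s,v_s):s\text{ is a symbol}\}$. By (12), $|y_s|+|v_s|$ is comparable to $\rho^n$ for symbols with label $n$. It follows that $\Gamma$ is closed. Also $\rho^N\Gamma=\Gamma$.

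The next lemma controls trajectories that produce valid symbols in an arbitrary order.

**Lemma 6 (False readings cannot prevent decay).** Let $\rho<\gamma<1$. If a solution of (4) satisfies $(p_j,U_j)\in\Gamma$ and $|U_j|\le c\|z_j\|$ for all $j\ge1$, then $\inf_j\gamma^{-j}\|z_j\|=0$.

*Proof.* Suppose that the infimum is positive.

*Step 1: a limiting solution on $\mathbb Z$.* Fix $\gamma'\in(\rho,\gamma)$ and put $\Theta_j=\max_{1\le i\le j}\rho^{j-i}\|z_i\|$. Since $\Theta_j/\gamma'^j\to\infty$, there are arbitrarily large $J$ with $\Theta_{J+t}\ge\gamma'^t\Theta_J$ for all $t\ge0$.

Shift each such $J$ to zero, and scale by a power of $\rho^N$ so that $\Theta_J\in(\rho^N,1]$. At each fixed time the states and inputs are bounded, and $A$ is compact. A subsequence therefore converges to a solution on $\mathbb Z$, again denoted $(z_j,U_j)$. It satisfies $(p_j,U_j)\in\Gamma$ and, because $\gamma'>\rho$,

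$$\|z_{-t}\|\le\rho^{-t},\qquad \max_{1\le i\le t}\rho^{t-i}\|z_i\|\ge\rho^N\gamma'^t\qquad(t\ge1). \tag{14}$$

Choose symbols $s^j$ representing $(p_j,U_j)$. Let $\ell_j$ be their labels, with $\ell_j=-\infty$ for blanks. The first bound in (14) allows us to apply (6) and Lemma 5(b). For all $i,j\in\mathbb Z$ we obtain

$$Y_i(s^j)=\sum_{t\ge1}\big(b_tV_i(s^{j-t})-a_tY_i(s^{j-t})\big). \tag{15}$$

*Step 2: a record starts the clock.* Choose $T\ge1$ with $H\sum_{t>T}(|a_t|+|b_t|)<b_1$. Call $j$ a *record* if $\ell_j>\ell_{j-t}$ for $1\le t\le T$.

Let $j$ be a record and $i=\ell_j$. In (15) at time $j+1$, the term $t=1$ equals $b_1$ and the terms $2\le t\le T+1$ vanish, by (13). The remainder is smaller than $b_1$ in modulus. Hence $Y_i(s^{j+1})\ne0$, so $s^{j+1}=(n,m)$ with $m\le i<n$.

If $n\ge i+2$, use (15) at time $j+1$ with index $n-1$. Its left side is $b_1$, while its right side is smaller than $b_1$ in modulus. Thus $n=i+1$, and $j+1$ is again a record. After a record the labels therefore increase by one at every step.

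*Step 3: without a record, all symbols with $j\ge0$ are blank.* If there is no record, the labels are bounded above on $j\ge0$. Suppose that their maximum $i$ is finite. Write $Y^j=Y_i(s^j)$ and $V^j=V_i(s^j)$. These sequences are bounded on $\mathbb Z$. For $j\ge0$ we have $Y^j=0$ and $V^j\in\{0,1\}$, with $V^j=1$ at least once.

Summing (15) over $0\le j\le J$ gives $b(1)\sum_{j=0}^JV^j=O(1)$. Since $b(1)\ne0$, there is a last index $j_1$ with $V^{j_1}=1$. For $|q|>1$, (15) now yields
$$a(q)\sum_{j<j_1}Y^jq^{j-j_1}=b(q)\Big(1+\sum_{j<j_1}V^jq^{j-j_1}\Big).$$
At $q=1/\mu_n$ with $n$ large, the left side vanishes and the right side does not, by Lemma 1. This is a contradiction.

*Step 4: conclusion.* Steps 2 and 3 give $|p_j|+|U_j|=O(\rho^j)$ as $j\to\infty$. Pole placement on finitely many observable modes gives $L_o\in X$ such that $A-L_oC$ has spectral radius less than $\rho$. From
$$z_{j+1}=(A-L_oC)z_j+L_op_j+BU_j$$
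we obtain $\|z_j\|=O(\rho^j)$. This contradicts (14). ∎

### C. The feedback law

Let $0<\delta<\Delta$. A reading $p\ne0$ is *recognized* if $\operatorname{dist}(p,Z_n)\le\delta\rho^n$ for some $n$. This $n$ is unique by Lemma 5(a), and we set $n(p)=n$. For an unrecognized $p\ne0$, define $n(p)$ by
$$\rho^{n(p)+1}<|p|/\delta^2\le\rho^{n(p)}.$$
The feedback law is

$$f(p)=k_{n(p)}\,p+\rho^{n(p)}\quad(p\ne0),\qquad f(0)=0. \tag{16}$$

An unrecognized reading thus triggers a large input, intended to restart the clock. With $c$ independent of $\delta$,

$$|p|/c\le\rho^{n(p)}\le c\delta^{-2}|p|,\qquad f(\rho^Np)=\rho^Nf(p). \tag{17}$$

The recognized readings with a given label form a finite union of intervals. So $f$ has $O(\log(2R/\varepsilon))$ affine pieces on $\varepsilon\le|p|\le R$.

## V. Stability under Memoryless Boundary Control

We first consider perturbations that are small relative to the state:

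$$z_{j+1}=Az_j+Bf(\tilde p_j)+g_j,\qquad \tilde p_j=Cz_j+e_j,\qquad |e_j|+\|g_j\|\le\delta^2\|z_j\|. \tag{18}$$

Until $\delta$ is fixed, the constants $c$ do not depend on it.

**Lemma 7 (Capture).** There is $\eta>0$ such that the following holds for all small $\delta$. If $\tilde p_j\ne0$ and $\|z_j\|\le\eta\rho^{n(\tilde p_j)}$, then
$$\|z_{j+t}\|\le c\delta^{-4}\rho^t\|z_j\|\qquad(t\ge0).$$
We call such a time $j$ a *capture*.

*Proof.* Let $m=n(\tilde p_j)$, and suppose $\|z_j\|\le\theta\rho^m$ with $\theta\le1$. Assume that the labels used at times $j,\dots,j+t-1$ are $m,\dots,m+t-1$. Over this interval, the difference between the state and the nominal state (12) evolves under $\Psi$. Its initial value is $z_j$, and its forcing is at most $c\delta^2$ times the state norm. Since $\gamma_0<\rho$, variation of constants gives, for small $\delta$,

$$\|z_{j+t}-\xi_{(m+t,m)}\|+|\tilde p_{j+t}-y_{(m+t,m)}|\le c_1(\theta+\delta^2)\rho^{m+t}. \tag{19}$$

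Choose $\eta\le1$ with $c_1\eta\le\Delta/2$, and take $\theta=\eta$. For $t\ge1$ and small $\delta$, the reading $\tilde p_{j+t}$ lies within $\Delta\rho^{m+t}$ of $Z_{m+t}$. By Lemma 5(a) it is nonzero, and is either recognized with label $m+t$ or unrecognized. If it is always recognized, then $\|z_{j+t}\|\le c\rho^{m+t}$ for all $t$.

Otherwise consider the first unrecognized reading, at time $j+t$. Its modulus is comparable to $\rho^{m+t}$. Its label $m'$ therefore has $\rho^{m'}$ comparable to $\delta^{-2}\rho^{m+t}$, and $\|z_{j+t}\|\le c\delta^2\rho^{m'}$. Restart (19) with $\theta=c\delta^2$. Now $c_1(\theta+\delta^2)\le\delta$ for small $\delta$, so all later readings are recognized with consecutive labels.

In both cases $\|z_{j+t}\|\le c\delta^{-2}\rho^{m+t}$ for all $t$. Finally, $\rho^m\le c\delta^{-2}\|z_j\|$ by (17). ∎

**Proposition 1 (Decay under relative perturbations).** Let $\rho<\gamma<1$. There are $\delta,M_0>0$ such that every solution of (18) satisfies $\|z_j\|\le M_0\gamma^j\|z_0\|$.

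*Proof.* If $j$ is not a capture, then (16) gives

$$|f(\tilde p_j)|+\|z_{j+1}\|\le c\|z_j\|. \tag{20}$$

We claim that for all large integers $T$, with $\delta=1/T$, every solution either has a capture before time $T$ or satisfies $\|z_j\|\le\gamma^j\|z_0\|$ for some $1\le j\le T$.

Suppose not, and take counterexamples with $T\to\infty$. By (17), scale them so that $\rho^N<\|z_0\|\le1$. By (20) and compactness of $A$, a subsequence converges at each time $j\ge1$. The limit solves (4), with $|U_j|\le c\|z_j\|$ and $\|z_j\|\ge\rho^N\gamma^j$.

We check that $(p_j,U_j)\in\Gamma$. For fixed $j$, the labels are bounded below because there is no capture. If the readings vanish or the labels tend to $+\infty$ along a subsequence, the limit is $(0,0)$ by (17). Otherwise we may assume that the label is a constant $n$. Recognized readings then converge to a point of $Z_n$, and unrecognized readings converge to $0=y_{(n,n)}$. In either case $U_j=k_np_j+\rho^n$, so the limit lies in $\Gamma$. This contradicts Lemma 6 and proves the claim.

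Fix such a $T$, large enough for Lemma 7 to apply. Repeated use of the claim, together with (20), gives $\|z_j\|\le(c/\gamma)^T\gamma^j\|z_0\|$ up to and including the first capture. Lemma 7 covers all later times. ∎

**Theorem 2 (Stabilization without memory).** Let $\lambda\in C([0,1])$ and $h,\alpha>0$. There are $M,r_\lambda>0$ and a piecewise affine law $f$ of the form (16), with $|f(p)|\le M|p|$, such that all solutions of (1)–(2) satisfy

$$\|u(\cdot,t)\|\le M\Big(e^{-\alpha t}\|z_0\|+\sup_j(|e_j|+|d_j|)\Big),\qquad t\ge0. \tag{21}$$

The same $f$ and $M$ work for every continuous coefficient $\tilde\lambda$ with $\|\tilde\lambda-\lambda\|_\infty\le r_\lambda$.

*Proof.* Put $\gamma=e^{-\alpha h}$. Choose $\gamma_0<\rho<\gamma$ and the gains by Lemmas 4 and 5, and then $\delta$ by Proposition 1. The sector bound follows from (17).

Let $(\tilde A,\tilde B)$ and $\tilde u$ correspond to $\tilde\lambda$. For the same initial profile and input, the two solutions differ at time $h$ by
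$$\int_0^hS(h-t)(\tilde\lambda-\lambda)\tilde u(\cdot,t)\,dt.$$
By (3), $\|\tilde A-A\|+\|\tilde B-B\|\le cr_\lambda$ for $r_\lambda\le1$. The closed loop satisfies the recursion in (18) with
$$g_j=(\tilde A-A)z_j+(\tilde B-B)f(\tilde p_j)+\tilde Bd_j.$$

Fix $J$ and put $D=\max_{j<J}(|e_j|+|d_j|)$. For small $r_\lambda$,
$$|e_j|+\|g_j\|\le\tfrac12\delta^2\|z_j\|+c_2D\qquad(j<J).$$
If $\delta^2\|z_j\|\ge2c_2D$ for all $j<J$, Proposition 1 applies up to time $J$. Otherwise let $j<J$ be the last time at which this fails. Then $\|z_{j+1}\|\le cD$, and Proposition 1 applies from $j+1$ to $J$. In both cases

$$\|z_J\|\le M_0\gamma^J\|z_0\|+c\max_{j<J}(|e_j|+|d_j|). \tag{22}$$

Between samples, $\|u(\cdot,t)\|\le c(\|z_j\|+|U_j|)$. This proves (21). ∎

## VI. Feedforward DeepONet Realization

### A. Practical stability with quantized inputs

Let $[\,\cdot\,]_\varepsilon$ denote componentwise rounding to $\varepsilon\mathbb Z$. Given sensor points $x_i$, write $\boldsymbol\lambda=(\lambda(x_i))_i$. A DeepONet without recurrence has the form
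$$\mathcal N(\boldsymbol\lambda,p)=\sum_{k=1}^K\mathrm{br}_k(\boldsymbol\lambda)\,\mathrm{tr}_k(p).$$

**Theorem 3 (Practical stability without an LSTM).** Let $\mathcal K\subset C([0,1])$ be compact and $h,\alpha>0$. There are sensor points, constants $\varepsilon_0,M>0$ and a ReLU branch network with the following property. For all $0<\varepsilon\le R$ there is a ReLU trunk network, with one hidden layer of at most $M\log(2R/\varepsilon)$ neurons, such that any inputs with
$$\big|U_j-\mathcal N([\boldsymbol\lambda]_{\varepsilon_0},[p_j]_\varepsilon)\big|\le\varepsilon$$
give
$$\|u(\cdot,t)\|\le M(e^{-\alpha t}\|z_0\|+\varepsilon)$$
for all $t\ge0$, $\lambda\in\mathcal K$ and $\|z_0\|\le R$.

*Proof.* Cover $\mathcal K$ by finitely many open balls given by Theorem 2, with laws $f_1,\dots,f_K$. By equicontinuity and the Lebesgue number lemma, choose the sensors and $\varepsilon_0$ so that all members of $\mathcal K$ with the same rounded samples lie in one ball. There are finitely many rounded sample vectors. A ReLU branch network can map each of them exactly to the coordinate vector of such a ball.

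Let $\mathrm{tr}_k$ be the piecewise linear interpolant of $f_k$ on $\varepsilon\mathbb Z\cap[-c_3R,c_3R]$. It has at most two knots for each affine piece of $f_k$ in $\varepsilon\le|p|\le c_3R$, and one at zero. This gives the neuron count.

As long as the rounded readings lie in this range, the controller is (2) with $f=f_k$ and $|e_j|,|d_j|\le\varepsilon$. For a large $c_3$ independent of $R$ and $\varepsilon$, (22) and induction keep them in the range. Now apply (21). ∎

**Remark 2.** For a fixed coefficient, the rounding of $p_j$ is the only discontinuity in this controller. If $\mathcal K$ contains a coefficient covered by Theorem 1, the conclusion of Theorem 3 is false without that rounding, for networks of any size.

### B. Limits of memoryless control

Neither the coefficient input nor the sampling can be removed in general.

**Proposition 2 (The coefficient is needed).** For every $h>0$ there is $B_\lambda$ such that no single function $f$ gives $\|u(\cdot,t)\|\to0$ for all initial states and all $\|\lambda\|_\infty\le B_\lambda$, even without errors.

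*Proof.* Consider first $\lambda=0$. Suppose $0<\|z_j\|\le2\|B\||p_j|/(CB)$ and $|U_j|\ge K|p_j|$. Then $z_{j+1}=U_j(B+O(1/K))$. For large $K$, the first inequality persists and $|p_{j+1}|\ge2|p_j|$. Starting from $z_0=B$, a law with $|f(p)|\ge K|p|$ for all $p$ therefore produces unbounded inputs and profiles. So a stabilizing $f$ has $|f(p)|<K|p|$ for some $p\ne0$.

Next choose smooth profiles $\vartheta$ with $\vartheta(0)=0$, $\vartheta'(0)=1$ and $\vartheta(1)=\pm K$, each having simple zeros and affine near them. The coefficients $-\vartheta''/\vartheta$ are continuous. Let $B_\lambda$ bound both. By connectedness, some coefficient in this ball has $\vartheta(1)=f(p)/p$. For that plant, $pz_*$ is a nonzero equilibrium by (5). ∎

**Proposition 3 (The constants degenerate under fast sampling).** Assume that $s_3\ge0$ and zero is an eigenvalue, as for $\lambda\equiv9\pi^2$. Given $M,\alpha>0$, for all sufficiently small $h$ no function $f$ satisfies both $|f(p)|\le M|p|$ and (21).

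*Proof.* Choose $\nu\in(0,1/2)$ and $T$ with $M(e^{-\alpha T}\|z_*\|+2\nu)<\|\vartheta\|/2$. Suppose $f(p')\le0\le f(p'')$, where $p'$ and $p''$ lie within $\nu|p|$ of some $p\ne0$. Start from $pz_*$, and choose $U_j\in\{f(p'),f(p'')\}$ with all partial sums bounded by $2M|p|$.

The held input divided by $p$ is bounded by $2M$, and its primitive is $O(h)$. As $h\to0$, the response to this input therefore tends weakly to zero at time $T$. By parabolic regularity away from $x=1$, its flux at $x=0$ tends to zero uniformly on $[0,T]$. Both limits are uniform over the choices made.

For small $h$, these inputs are thus generated by (2) on $[0,T]$ with $d_j=0$ and $|e_j|\le2\nu|p|$, while $\|u(\cdot,T)\|\ge|p|\|\vartheta\|/2$. This contradicts (21).

Hence $f$ has a locally constant strict sign away from zero, and so a constant sign on each half-line. Since $f(0)=0$, its error-free solutions obey a sign rule. Lemma 3 then contradicts (21). ∎

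## VII. Conclusion

This paper examined whether sampled boundary output feedback for a one-dimensional reaction diffusion PDE needs memory. With an odd number of at least three unstable modes, continuous memoryless laws cannot reach arbitrarily small residuals under a fixed transient bound. This gives a reason for recurrent architectures that does not depend on backstepping. For every known continuous coefficient and positive sampling period, a discontinuous memoryless law does stabilize at any prescribed rate, and a feedforward DeepONet with quantized inputs realizes it semiglobally and practically. It remains open whether continuous laws can succeed with a large even number of unstable modes, and how large the gains of discontinuous laws must be.

## References

[1] J. Zhang, J. Qi, and L. Jiang, "DeepONet-LSTM neural operator for output feedback control of reaction diffusion PDEs," arXiv:2608.24699, 2026.

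[2] A. Smyshlyaev and M. Krstic, "Backstepping observers for a class of parabolic PDEs," *Syst. Control Lett.*, vol. 54, 2005.

[3] H. Lhachemi and C. Prieur, "Finite-dimensional observer-based boundary stabilization of reaction-diffusion equations with either a Dirichlet or Neumann boundary measurement," arXiv:2108.10664, 2021.

[4] L. Bhan, Y. Shi, and M. Krstic, "Neural operators for bypassing gain and control computations in PDE backstepping," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[5] M. Krstic, L. Bhan, and Y. Shi, "Neural operators of backstepping controller and observer gain functions for reaction-diffusion PDEs," *Automatica*, vol. 164, 2024.

[6] L. Lu, P. Jin, G. Pang, Z. Zhang, and G. E. Karniadakis, "Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators," *Nat. Mach. Intell.*, vol. 3, 2021.

[7] R. W. Brockett, "A stabilization problem," in *Open Problems in Mathematical Systems and Control Theory*. Springer, 1999, pp. 75–78.

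[8] D. Aeyels and J. L. Willems, "Pole assignment for linear time-invariant systems by periodic memoryless output feedback," *Automatica*, vol. 28, pp. 1159–1168, 1992.

[9] Z. Artstein and G. Weiss, "State nullification by memoryless output feedback," *Math. Control Signals Syst.*, vol. 17, pp. 38–56, 2005.

[10] D. Liberzon, "Stabilizing a linear system with finite-state hybrid output feedback," in *Proc. 7th Mediterranean Conf. Control Autom.*, 1999.

[11] I. Karafyllis, "Global stabilization by means of discrete-delay output feedback," arXiv:0802.4156, 2008.

[12] K.-K. Zhang and E. Fridman, "Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems," arXiv:2610.38417, 2026.

[13] T. Alves Lima, M. Della Rossa, and A. Girard, "Feedback stabilization of switched systems: Memory is not needed," arXiv:2605.19709, 2026.

[14] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*. Birkhäuser, 1983.

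[15] J. Mallet-Paret and G. R. Sell, "Systems of differential delay equations: Floquet multipliers and discrete Lyapunov functions," *J. Differential Equations*, vol. 125, 1996.

[16] F. H. Clarke, Y. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[17] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[18] T. Sauer, J. A. Yorke, and M. Casdagli, "Embedology," *J. Stat. Phys.*, vol. 65, 1991.

[19] F. R. Gantmacher and M. G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*. AMS Chelsea, 2002.

[20] H. Matano, "Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation," *J. Fac. Sci. Univ. Tokyo Sect. IA Math.*, vol. 29, 1982.

[21] H. Steinlein, "Ein Satz über den Leray-Schauderschen Abbildungsgrad," *Math. Z.*, vol. 126, 1972; see also P. P. Zabreiko and M. A. Krasnosel'skii, "Iterations of operators and fixed points," *Soviet Math. Dokl.*, vol. 12, 1971.
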